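# The Generals Strike Back: Undecidability and Exact Abstraction for Threshold Guards on Received Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-tolerant distributed algorithms are verified for all system sizes by translating them into threshold automata, whose guards count the messages that have been *sent*. The algorithms themselves count the messages that a process has *received*. We show that decidability depends on this difference. Suppose that, in each binary ballot, a process records only the first vote of each sender. Then parameterized safety under Byzantine faults with $n>3t$ is undecidable, even if every process executes at most three rules and only ever waits for $t+1$ or $n-t$ equal votes. The optimal resilience ratio $n/t$ of such an algorithm can be $\pi$, or a non-computable number.

We then consider loop-free algorithms in the usual counter model, where all conflicting messages of a faulty sender are counted. We classify the guard languages that consist of the single counters and some unweighted sums and differences of counters. If the language satisfies a simple syntactic condition, the receive counters can be eliminated without changing the traces, and Presburger properties of the outcomes of finite and of fair runs are decidable. For every other such language, safety is undecidable.

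## I. Introduction

*Parameterized Model Checking.* A fault-tolerant distributed algorithm is written for $n$ processes, at most $t$ of them faulty, and should be correct whenever a resilience condition such as $n>3t$ holds. Verifying it means checking infinitely many finite systems. John, Konnov, Schmid, Veith and Widder [1] did so for the Byzantine broadcast of Srikanth and Toueg [2]. Their method first abstracts the message counters inside each process, and then abstracts the number of processes. Both steps are sound, and both may lose precision.

The second step has since been replaced by complete methods. A process without local counters is a *threshold automaton* [3]. For these, parameterized reachability is NP-complete [5], and a practical fragment of temporal logic is decidable under mild assumptions [4], [5]. The first step is known to be exact under a monotonicity restriction on the code [6], [7]. This leaves open the question behind [1]: can a threshold-guarded algorithm, as it is written, be verified automatically?

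*Fault-tolerant Distributed Algorithms.* The basic instruction of these algorithms waits until the same message has arrived from $t+1$, or from $n-t$, distinct senders. A Byzantine sender may send two conflicting votes to one receiver, and there are two natural ways to handle this. The receiver may count both, as in the counter model of [1]. Or it may keep one slot per sender and ignore the second vote, as the echo broadcasts in [8] do.

The second convention has a side effect. A process that sees $t+1$ votes for 0, and later $t+1$ votes for 1, has heard from $2t+2$ different senders. Let $\alpha$ be the number of correct votes for 0 at the first moment, and $\beta$ the number of correct votes for 1 at the second. Then

$$\alpha+\beta\ \ge\ t+2. \tag{1}$$

This inequality relates two moments of a run, and each process may choose its own pair of moments. We show that unboundedly many such inequalities can express multiplication.

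*Contribution.* All algorithms in this paper are asynchronous and loop-free, and send each message at most once.

1. If only first votes are recorded, safety is undecidable, already for three rules per process and the thresholds $t+1$ and $n-t$ (Theorem 1). Every left-computable real between $3$ and $7/2$ is the optimal resilience of such an algorithm (Theorem 2). Hence some of these algorithms have no exact threshold automaton at all.
2. If all messages are counted, we give an exact data abstraction for *separated* guard languages (Theorem 9). In such a language, comparisons are between single counters, and a counter that occurs in a sum occurs in no other sum and in no comparison. The abstraction decides safety and liveness properties of the outcomes of runs (Corollary 10).
3. Among the guard languages made of all single counters and some unweighted sums and differences, the separated ones are the only ones with decidable safety (Theorem 12). For example, quorum tests on $r_0+r_1$ are decidable, and so are majority tests on $r_0-r_1$, but their combination is not.

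*Related work.* The closest work is by Stoilkovska, Konnov, Widder and Zuleger [6], who remove receive counters by quantifier elimination. Bertrand, Ghorpade and Rubin [7] adapt their completeness condition: along each path, a guard must be monotone in the counters that earlier guards mention. Our condition is incomparable with theirs. It restricts the linear forms, but allows arbitrary Boolean combinations of tests in any order. Konnov, Widder, Spegni and Spalazzi [9] study an earlier modeling step, from sets of messages to counters.

The undecidability theorem of [1] uses non-communicating processes with cyclic control, which are scheduled by the temporal specification. Other undecidability results use decrements or comparisons of shared variables [10], synchronous steps [11], [12], unboundedly many rounds [7], or unknown coefficients [13]. Theorem 1 uses none of these. Its guards are monotone, and its specification says that one status is unreachable.

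Our reductions start from the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [14]. The abstraction uses the earliest-deadline rule of scheduling theory [15]. The decision procedure cuts a run at the points where guards become true, an idea taken from [3], [5].

## II. System Model with Receive Counters

*Parameters.* A system has $n$ processes, $f$ of which are Byzantine. The triple $(n,t,f)$ is *admissible* if $n>3t$, $t\ge1$ and $0\le f\le t$. A *threshold* is a term $a_0+a_1n+a_2t$ with integer coefficients. For a vector $r$ and a set $S$ of indices, we write $r(S)=\sum_{m\in S}r_m$.

*Process.* An *algorithm* consists of a finite set $M$ of message types and a finite directed acyclic graph. The nodes are *statuses*. Some of them are initial, and one is called *bad*. The edges are *rules*. Each rule has a guard and a set of messages that it sends to all, and no message is sent twice along a path.

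Each process has receive counters $r\in\mathbb N^M$, initially zero. A guard is a Boolean combination of atoms $r(S)-r(T)\ge\theta$, where $S,T\subseteq M$ are disjoint and $\theta$ is a threshold.

*System Instances.* Each of the $n-f$ correct processes starts in an arbitrary initial status, and their steps interleave arbitrarily. In a step, a process either receives messages or fires an outgoing rule whose guard holds for its own counters. Let $s_m$ be the number of correct processes that have sent $m$ so far. We consider two semantics for reception.

- In the **counting semantics**, taken from [1], a process may replace $r$ by any $r'$ with $r_m\le r'_m\le s_m+f$ for all $m$.
- In the **first-vote semantics**, messages are pairs $(g,v)$ of a *ballot* $g$ and a *vote* $v\in\{0,1\}$, and each path votes at most once per ballot. A process has one slot for each ballot and sender. It may fill an empty slot with the vote that the sender has cast or, if the sender is faulty, with either value. Slots are never overwritten. The counter $r_{(g,v)}$ is the number of slots of ballot $g$ that hold $v$.

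A *voting algorithm* is an algorithm of the second form whose guards are conjunctions of atoms $r_m\ge t+1$ and $r_m\ge n-t$.

*Specifications.* An instance is *unsafe* if some correct process can reach *bad*. An algorithm is *safe* if no admissible instance is unsafe. The *trace* of a finite run consists of the initial statuses and the sequence of firings, each given as a process and a rule. Its *outcome* consists of $(n,t,f)$ and, for each path of the algorithm, the number of processes that have executed exactly that path.

*Fairness.* We need fairness only for the counting semantics. A finite run is *quiescent* if, at its end, every correct process has $r\ge s$ and has no enabled rule. Counters are bounded and the graph is acyclic, so an infinite run eventually stays in one state. It delivers all correct messages, and neglects no enabled process forever, exactly when that state is quiescent. Thus the fair runs are the quiescent runs followed by stuttering.

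## III. Undecidability for Voting Algorithms

This section uses the first-vote semantics. Call an algorithm *three-step* if every status has at most one outgoing rule and every path has at most three rules.

**Theorem 1.** *Under the first-vote semantics, safety of three-step voting algorithms is $\Pi^0_1$-complete. The same holds if only instances with $n=3t+1$ are considered.*

A real number is *left-computable* if the rationals below it are recursively enumerable. This includes $\pi$, and every open interval contains left-computable numbers that are not computable.

**Theorem 2.** *For every left-computable $\rho\in(3,7/2)$ there is a three-step voting algorithm with the following property under the first-vote semantics. No admissible instance with $n\ge\rho t$ is unsafe, and for every $\rho'<\rho$ some admissible instance with $n\ge\rho't$ is unsafe.*

**Corollary 3.** *Under the first-vote semantics:*

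1. *No sound method with mechanically checkable proofs verifies all safe voting algorithms.*
2. *For some voting algorithm, no threshold automaton in the sense of [5] can reach a given location for exactly the parameters at which the algorithm is unsafe.*

*Proof.* The first claim holds because a $\Pi^0_1$-complete set is not recursively enumerable. For the second, the reachability relation of a threshold automaton, parameters included, is Presburger definable [5, Thm. 5]. So the parameters for which a location is reachable form a semilinear set [16]. Over a nonempty semilinear set with $t\ge1$, the supremum of $n/t$ is rational or infinite. Now take $\rho=\pi$ in Theorem 2. ∎

The first claim covers abstraction refinement with user-provided invariants, as proposed in [1]. We obtain both theorems from three reductions. The proofs of the lemmas and of Theorem 2 are in Appendix A.

### A. From Equations to Gap Systems

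An *equation system* is a finite set of equations $x_i+x_j=x_k$ with $i\ne j$, and $x_ix_j=x_k$, over the positive integers. Every polynomial equation can be put in this form by moving negative terms to the other side and naming subterms. Here $xx=x$ defines 1, and multiplication by 1 expresses equality. By the DPRM theorem [14], solvability of equation systems is $\Sigma^0_1$-complete, and every recursively enumerable set of tuples of positive integers is a projection of the solution set of one.

The thresholds $t+1$ and $n-t$ lend themselves to strict homogeneous inequalities, so we first remove equations and constants. A *gap system* is a finite set of conditions on positive rational variables, of two kinds:

- *linear conditions* $\sum_{v\in Y}v>\sum_{v\in Q}v$, where $Y$ and $Q$ are disjoint sets of variables;
- *gap conditions* $c/q\prec a/p$, which say that there is an integer $K$, the *witness*, with $c/q<K<a/p$.

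**Lemma 4.** *From an equation system one can compute a gap system, whose variables include $u$ and a pair $l_i,h_i$ for each unknown $x_i$, such that:*

1. *In every solution of the gap system, each interval $(l_i/u,\,h_i/u)$ has length less than 1 and contains an integer $K_i$. These integers solve the equations.*
2. *Every solution of the equations arises in this way.*

### B. From Gap Systems to Rankings

A *ranking system* consists of a finite set of colors and finitely many *constraints* $(X;Y,Z,Q)$. Here $X$ is a color, and $Y,Z,Q$ are pairwise disjoint sets of colors that do not contain $X$.

Let $\Omega$ be a finite colored set with two linear orders $<_1$ and $<_2$. For a color or set of colors $Y$, let $|Y|$ be the number of elements so colored, and let $Y^j(x)$ be the number of them that strictly precede $x$ in $<_j$. We call $\Omega$ a *ranking* if every color occurs and, for each constraint and each $x$ of color $X$,

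$$Y^1(x)\ \ge\ Z^2(x)+|Q|+2. \tag{2}$$

**Lemma 5.** *From a gap system one can compute a ranking system whose colors are the variables, a color $W$, and four colors $A_0,A_1,B_0,B_1$ for each gap condition $c/q\prec a/p$, such that:*

1. *In every ranking, the sizes of the variable colors solve the gap system. Each gap condition has $|B_i|>c$ and a witness $K$ with $|A_i|\ge Kp$, for $i=0,1$.*
2. *Fix a solution in integers, with a witness $K$ for each gap condition. For all large integers $\sigma$ there is a ranking with $|W|=1$, with $|v|=\sigma v$ for each variable $v$, and with $|A_i|=K(\sigma p+2)$ and $|B_i|=K(\sigma q-2)$.*

### C. From Rankings to Algorithms

Fix a ranking system, and write its constraints as $g=(X_g;Y_g,Z_g,Q_g)$. The algorithm has one ballot for each constraint $g$. It also has a *census* message $\mathit{cen}_g$ for each constraint and a message $\mathit{col}_\kappa$ for each color. Formally, each of these messages is the vote 0 in a ballot of its own.

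The initial status makes a process either a *worker* of some color $\kappa$, or a *helper* for some set $H$ of constraints.

- **Step 1.** A worker waits for $t+1$ votes 0 in each ballot $g$ with $X_g=\kappa$. It then votes 0 in each $g$ with $\kappa\in Y_g$. A helper does nothing.
- **Step 2.** A worker waits for $t+1$ votes 1 in each ballot $g$ with $X_g=\kappa$. It then votes 1 in each $g$ with $\kappa\in Z_g$, sends $\mathit{cen}_g$ for each $g$ with $\kappa\notin Z_g\cup Q_g$, and sends $\mathit{col}_\kappa$. A helper votes 1 in each $g\in H$ and sends $\mathit{cen}_g$ for each $g\notin H$.
- **Step 3.** The process waits for $n-t$ copies of every $\mathit{cen}_g$ and $t+1$ copies of every $\mathit{col}_\kappa$, and enters *bad*.

Since $Y_g\cap Z_g=\emptyset$, this is a three-step voting algorithm. The order of Step 1 will give $<_1$, and the *reverse* order of Step 2 will give $<_2$. The census limits the number of correct votes for 1, which turns (1) into (2).

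**Lemma 6.**

1. *If a finite run of an admissible instance reaches bad, then the workers that have taken Step 2 form a ranking.*
2. *Let $\Omega$ be a ranking. Let $(n,t,t)$ be admissible, with $n\ge|\Omega|+2t$, and with $|Y_g|\le t$ and $|Z_g|+|Q_g|\le t$ for all $g$. Then bad is reached in a run of this instance in which the workers are $\Omega$ and all correct processes take Steps 1 and 2.*

*Proof of Theorem 1.* Each instance is finite, so safety is in $\Pi^0_1$. Apply the three constructions to an equation system. If the resulting algorithm is not safe, the first parts of Lemmas 6, 5 and 4 give a solution of the equations.

Conversely, a solution of the equations gives a solution of the gap system. By homogeneity we can scale it to integers, and so obtain a ranking $\Omega$. Lemma 6 then applies with $t=|\Omega|$ and $n=3t+1$. ∎

## IV. Abstraction Scheme

From now on we use the counting semantics.

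### A. Guard Languages

Let $V$ be a finite set of message values. A *guard language* $\mathcal G$ over $V$ is a set of nonzero forms $r(S)-r(T)$, with $S,T\subseteq V$ disjoint, taken up to sign. We require that it contain every single counter $r_v$. A form $r(S)$ with $|S|\ge2$ is a *sum*. A form with both $S$ and $T$ nonempty is a *comparison*.

In a *$\mathcal G$-algorithm*, a message consists of a value in $V$ and a *tag* from an arbitrary finite set, such as a phase name. Each atom compares a form of $\mathcal G$, applied to the counters of one tag, with a threshold.

**Definition 7.** A guard language is *separated* if every comparison has the form $r_a-r_b$, and no counter that occurs in a sum occurs in another sum or in a comparison.

The broadcast of [2] uses only a single counter. Algorithms that test the number of messages in a phase, and the number for each value, also have a separated language.

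### B. Exact Data Abstraction

The next lemma rules out trade-offs such as (1) for separated languages. Whether a process can follow a path depends on each moment of the run separately.

**Lemma 8.** *Let $\gamma_1,\dots,\gamma_k$ be conjunctions of atoms and negated atoms of a separated language, with thresholds that are integer linear terms in any parameters. One can compute $\psi_1,\dots,\psi_k$, each a conjunction of inequalities $c(S)\ge\theta$ with $S\subseteq M$ and $\theta$ such a term, with the following property. For all parameter values and all $c^1\le\dots\le c^k$ in $\mathbb N^M$, these statements are equivalent:*

- *There are $r^1\le\dots\le r^k$ in $\mathbb N^M$ with $r^j\models\gamma_j$ and $r^j\le c^j$ for all $j$.*
- *$c^j\models\psi_j$ for all $j$.*

Inequalities with $S=\emptyset$ constrain only the parameters, and we put them all into $\psi_1$.

Let $\mathcal A$ be an algorithm. A *plan* is a path from an initial status, together with a choice of one disjunct $\gamma_j$ from the disjunctive normal form of each of its guards. The threshold automaton $\hat{\mathcal A}$ has one chain of rules for each plan, and each process starts at the head of some chain. The $j$th rule of a chain sends the same messages as the $j$th rule of the path. Its guard is $\psi_j(s+f\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Thus $\hat{\mathcal A}$ has no receive counters. We identify each of its statuses and rules with the one of $\mathcal A$ that it copies.

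For liveness, we add a parameter $e_m$ for each message type, which guesses the final value of $s_m$. We extend each plan, in all possible ways, by a silent last step. Its condition is $r\ge e$, together with one disjunct of the statement that no rule leaving the last status is enabled. Applying Lemma 8 to the extended plans gives an automaton $\hat{\mathcal A}_{\rm fair}$. A run of it is *complete* if it ends with $s=e$ and with every process at the end of its chain.

**Theorem 9.** *Let $\mathcal G$ be separated, and let $\mathcal A$ be a loop-free $\mathcal G$-algorithm under the counting semantics. For all $(n,t,f)$:*

1. *$\mathcal A$ and $\hat{\mathcal A}$ have the same traces.*
2. *The traces of the quiescent runs of $\mathcal A$ are those of the complete runs of $\hat{\mathcal A}_{\rm fair}$, taken over all $e$ and with silent steps erased.*

**Corollary 10.** *Under the same assumptions, the outcomes of finite runs and the outcomes of quiescent runs form effectively Presburger-definable sets. So safety is decidable, and so is the question whether all finite runs, or all fair runs, have outcomes that satisfy a given Presburger formula.*

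The proofs are in Appendix B. When decisions are irrevocable, such formulas express unforgeability, correctness and relay from [1], as well as agreement, validity and termination. The proofs apply unchanged to additional parameters and to any Presburger resilience condition. This covers thresholds such as $\lceil(n+t)/2\rceil$.

Corollary 10 also locates the cause of Theorem 1. Voting algorithms test only single counters, so their safety is decidable when conflicting votes are all counted. It is also decidable for $f=0$, where the two semantics coincide.

**Example 11.** Let $\gamma_1$ be $r_a+r_b\ge n-t$, and let $\gamma_2$ be $r_a\ge t+1\wedge r_a+r_b\le n-t$. The process can receive neither $a$ nor $b$ between the two steps. Accordingly, the construction puts $s_a+f\ge t+1$ on the *first* rule. A translation that treats each rule on its own misses this condition.

## V. Limits of Abstraction

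**Theorem 12.** *Fix a guard language $\mathcal G$. Under the counting semantics, safety of loop-free $\mathcal G$-algorithms is decidable if $\mathcal G$ is separated, and $\Pi^0_1$-complete otherwise.*

The first half is Corollary 10. For the second half, we show that every other language lets a process enforce an analogue of (1).

**Lemma 13.** *If $\mathcal G$ is not separated, there are values $a\ne b$ and $z\ne b$, possibly with $z=a$, and $\mathcal G$-guards $\varphi_1,\varphi_2,\varphi_3$ such that:*

1. *If $r^1\le r^2\le r^3$ in $\mathbb N^V$ and $r^j\models\varphi_j$ for all $j$, then $r^1_a+r^2_z\ge n+t+2$.*
2. *If $0\le k\le k'\le n$ and $k+k'=n+t+2$, there is such a sequence with $r^1_a=k$ and $r^2_z=k'$, in which all entries are at most $n$ and $r^1$ is zero outside $\{a,b\}$.*

Appendix C proves the lemma and uses it to encode rankings. Unlike Theorem 1, this reduction uses thresholds other than $t+1$ and $n-t$, and lets a correct process send several values under one tag. It needs no faults, and works equally for $t=f=0$.

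## VI. Conclusions

The decidability of threshold automata does not extend to all the algorithms that they abstract. If processes ignore a second vote from the same sender, the two thresholds of Srikanth and Toueg already make safety undecidable. If all messages are counted, receive counters can be eliminated exactly from loop-free algorithms over separated guard languages, and every other language of unweighted sums and differences is undecidable.

We have not classified weighted guards or algorithms with loops. The exact abstraction can be exponentially large, and we have not evaluated it experimentally.

## Appendix A. Undecidability of Safety Properties

### Proof of Lemma 4

For each unknown $x_i$, impose
$$l_i/u\prec h_i/u,\qquad h_i<l_i+u.$$
For each equation $x_i+x_j=x_k$, impose
$$h_i+h_j<l_k+u,\qquad h_k<l_i+l_j+u.$$
For each equation $x_ix_j=x_k$, take fresh variables $v,v'$ and impose
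$$l_i/u\prec v/h_j,\qquad v<l_k+u,\qquad v'/l_j\prec h_i/u,\qquad h_k<v'+u.$$

*Part 1.* Scale a solution so that $u=1$. There are positive integers $K_i$ with $l_i<K_i<h_i<l_i+1$. It follows that every integer above $l_i$ is at least $K_i$, and every integer below $h_i$ is at most $K_i$.

The conditions for an addition give $K_i+K_j<K_k+1$ and $K_k<K_i+K_j+1$. Hence $K_i+K_j=K_k$.

For a multiplication, let $K$ and $K'$ be the witnesses of its two gap conditions. Then $K\ge K_i\ge K'$, and
$$K_iK_j<Kh_j<v<K_k+1,\qquad K_k<v'+1<K'l_j+1<K_iK_j+1.$$
Hence $K_iK_j=K_k$.

*Part 2.* Given a solution $(K_i)$, put $u=1$, $l_i=K_i-\varepsilon$ and $h_i=K_i+\varepsilon$. For a multiplication, put $v=K_k+\frac12$ and $v'=K_k-\frac12$, and use $K_i$ for both witnesses. All conditions hold for small rational $\varepsilon>0$. ∎

### Proof of Lemma 5

A linear condition $\sum_Yv>\sum_Qv$ becomes the constraint $(W;Y,\emptyset,Q)$. A gap condition $c/q\prec a/p$ becomes the following constraints, for $i=0,1$:

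$$(A_i;\ \{B_i,q\},\ \{B_{1-i}\},\ \emptyset), \tag{3}$$
$$(B_i;\ \{A_i\},\ \{A_{1-i}\},\ \{p\}), \tag{4}$$
$$(W;\ \{B_i\},\ \emptyset,\ \{c\}),\qquad(W;\ \{a\},\ \emptyset,\ \{A_i\}). \tag{5}$$

*Part 1.* Identify each variable with the size of its color. Since $W$ occurs, the linear conditions hold, and (5) gives $|B_i|>c$ and $a>|A_i|$. Let $K=\lceil\min(|B_0|,|B_1|)/q\rceil$, so that $c/q<K$. It suffices to show that $|A_i|\ge Kp$. This is the case $k=K-1$ of the following claim.

*Claim. For $0\le k<K$ and $i=0,1$, the $(kq+1)$th element of color $B_i$ in $<_1$ is preceded in $<_1$ by at least $(k+1)p$ elements of color $A_i$.*

These elements of color $B_i$ exist by the choice of $K$. For $k=0$ the claim follows from (4).

Assume the claim for $k$, let $k+1<K$, and fix $i$. There is a set $E$ of $(k+1)p$ elements of color $A_i$ such that $B_i^1(x)\le kq$ for all $x\in E$. By (3), each $x\in E$ has $B_{1-i}^2(x)\le(k+1)q$.

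Consider the first $(k+1)q+1$ elements of color $B_{1-i}$ in $<_1$. One of them, say $y$, is not among the first $(k+1)q$ elements of that color in $<_2$. So $y$ comes after all of $E$ in $<_2$, and $A_i^2(y)\ge(k+1)p$. By (4), $A_{1-i}^1(y)\ge(k+2)p$. The last of the elements considered has at least as many predecessors of color $A_{1-i}$ as $y$ has. This proves the claim for $k+1$ and $1-i$.

*Part 2.* Split each $A_i$ into $K$ blocks of size $\sigma p+2$, and each $B_i$ into $K$ blocks of size $\sigma q-2$. Let $A[j]$ be the union of the $j$th blocks of $A_0$ and $A_1$, and define $B[j]$ likewise.

In $<_1$, put the variable colors first and $W$ last, and order the blocks of each gap condition as
$$A[1],B[1],A[2],B[2],\dots$$
In $<_2$, order them as
$$B[1],A[1],B[2],A[2],\dots$$
All other choices are arbitrary.

For constraint (3) and an element of $A[j]$, both sides of (2) equal $j(\sigma q-2)+2$. For constraint (4) and an element of $B[j]$, both sides equal $j(\sigma p+2)$. The constraints on $W$ hold for large $\sigma$, because the linear conditions and the inequalities $c<Kq$ and $Kp<a$ are strict. ∎

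### Proof of Lemma 6

*Part 1.* Let $\Omega$ be the set of workers that have taken Step 2. Let $U$ be the number of correct processes that have not taken Step 2. Let $<_1$ be the order in which the members of $\Omega$ took Step 1, and let $<_2$ be the reverse of the order in which they took Step 2. Every color occurs in $\Omega$, since one of the $t+1$ senders of $\mathit{col}_\kappa$ is correct.

Fix a constraint $g$ and an element $x\in\Omega$ of color $X_g$. Let $\alpha$ be the number of correct votes 0 cast in ballot $g$ before $x$ took Step 1. Let $\beta$ be the number of correct votes 1 cast in $g$ before $x$ took Step 2. Slots are never overwritten, so $x$ filled $2t+2$ different slots to pass its two guards. At most $t$ of them belong to faulty senders, which gives (1).

Each of the $\alpha$ voters is either counted by $Y_g^1(x)$ or has not taken Step 2. Thus
$$\alpha\le Y_g^1(x)+U. \tag{6}$$

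At least $n-t-f$ of the $n-f$ correct processes have sent $\mathit{cen}_g$, so at most $t$ have not. The following four disjoint groups have not sent it:

- the $\beta$ processes that voted 1 in $g$ before $x$ took Step 2;
- the $Z_g^2(x)$ workers with a color in $Z_g$ that took Step 2 after $x$;
- the $|Q_g|$ members of $\Omega$ with a color in $Q_g$;
- the $U$ processes that have not taken Step 2.

Therefore
$$\beta+Z_g^2(x)+|Q_g|+U\le t. \tag{7}$$
Adding (6) and (7) and using (1) gives (2).

*Part 2.* Besides the workers $\Omega$ there are $n-t-|\Omega|\ge t$ helpers. Choose their sets $H$ so that each $g$ belongs to exactly $t-|Z_g|-|Q_g|$ of them. Messages are delivered only as described below.

First, the workers take Step 1 in the order $<_1$. Consider a worker $x$ of color $X_g$, and put $\alpha=Y_g^1(x)$, so that $2\le\alpha\le t$. In ballot $g$, this worker receives the $\alpha$ correct votes 0, and the vote 0 from $t+1-\alpha$ faulty senders. The slots of $\alpha-1$ faulty senders remain empty.

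Next, the helpers take Steps 1 and 2. Then the workers take Step 2 in the reverse of $<_2$. At the turn of $x$, the number of correct votes 1 in $g$ is
$$(t-|Z_g|-|Q_g|)+(|Z_g|-Z_g^2(x))\ \ge\ t+2-\alpha,$$
by (2). The worker receives these votes, and the vote 1 from the remaining $\alpha-1$ faulty senders. This makes at least $t+1$.

Finally, exactly $n-2t$ correct processes have sent each $\mathit{cen}_g$, and at least one has sent each $\mathit{col}_\kappa$. With the copies from the $t$ faulty processes, any process can take Step 3. ∎

### Proof of Theorem 2

Let $\delta=\rho-3$, so that $0<\delta<1/2$. The set
$$D=\Big\{(K_1,K_2)\in\mathbb N_{>0}^2:\ \frac{K_1}{2K_1+3K_2}<\delta\Big\}$$
is recursively enumerable. Take an equation system whose solutions project onto $D$ in the unknowns $x_1,x_2$. To its gap system, add fresh variables $d,e,w$ and the conditions
$$e/w\prec h_1/u,\qquad l_2/u\prec d/w. \tag{8}$$

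Construct the ranking system and the algorithm as before, and add two census messages, both sent in Step 2. The first is sent by all workers. The second is sent by all helpers and by the workers of color $e$. Step 3 also waits for $n-t$ copies of each.

*Unsafe instances have $n<\rho t$.* Consider a run that reaches *bad*, and let $\Omega$ be the ranking from Lemma 6. Identify variables with the sizes of their colors. The first new census shows that at most $t$ correct processes lie outside $\Omega$. The second shows that $|\Omega|-e\le t$. Together with $f\le t$, this gives $n\le3t+e$.

Lemmas 5 and 4 give a pair $(K_1,K_2)\in D$. Every witness of the first condition in (8) is at most $K_1$, so $e<K_1w$. The two $B$-colors of that condition have more than $e$ elements each. Every witness of the second condition is at least $K_2$, so the color $d$ and the two $A$-colors of that condition have at least $K_2w$ elements each. Hence $t\ge|\Omega|-e\ge2e+3K_2w$, and
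$$\frac et\le\frac e{2e+3K_2w}<\frac{K_1}{2K_1+3K_2}<\delta.$$
Thus $n<\rho t$.

*The bound is approached.* Take $(K_1,K_2)\in D$ and a corresponding integer solution of the gap system without (8). For an integer $w\ge2$, put $e=K_1w-1$ and $d=K_2w+1$. Then (8) holds with witnesses $K_1$ and $K_2$. Let $\Omega$ be the ranking of Lemma 5 for a large $\sigma$, and put
$$t=f=|\Omega|-|e|,\qquad n=|\Omega|+2t=3t+|e|.$$

The color $e$ occurs only in constraints $(W;\{B_i\},\emptyset,\{e\})$, and $|e|<|B_i|\le t$. So the size conditions of Lemma 6 hold. Exactly $t$ correct processes omit each of the two new census messages, so the new guards can be satisfied as well. The instance is therefore unsafe.

Let $\sigma\to\infty$ and then $w\to\infty$. By the sizes given in Lemma 5, the ratio $n/t$ tends to
$$3+\frac{K_1}{2K_1+3K_2+1}.$$
The set $D$ is closed under multiplication by positive integers, and $K_1/(2K_1+3K_2)$ takes every rational value in $(0,\delta)$ on $D$. So these limits come arbitrarily close to $\rho$. ∎

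## Appendix B. Detailed Proofs for the Abstraction

### Proof of Lemma 8

A negated atom is an upper bound $r(S)-r(T)\le\theta-1$. Partition $M$ into blocks: one for each pair of a tag and a sum of the language, and one for all remaining counters. Since the language is separated, every atom concerns a single block. We can therefore treat the blocks independently and conjoin the results.

*The block without sums.* Add a variable $o$ with fixed value 0. The conditions $\gamma_j$, monotonicity in $j$, and nonnegativity are all constraints of the form $x\ge y+\theta$, where $x$ and $y$ are among $o$ and the $r_m^j$. Draw an edge of weight $\theta$ from $y$ to $x$ for each of them.

These constraints are solvable if and only if no simple cycle has positive weight. In that case they have a least solution, which assigns to $r^j_m$ the largest weight of a simple path from $o$ to it. So it suffices to require $0\ge\theta$ for the weight $\theta$ of each simple cycle, and $c_m^j\ge\theta$ for the weight $\theta$ of each simple path from $o$ to $r_m^j$.

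*The block of a sum $r(S)$.* The conditions give lower and upper bounds on $r(S)$ and on each $r_m$ with $m\in S$. Let $l_m^j$ be the maximum of 0 and the lower bounds on $r_m$ in $\gamma_1,\dots,\gamma_j$. Let $h_m^j$ be the minimum of the upper bounds on $r_m$ in $\gamma_j,\dots,\gamma_k$, or $\infty$ if there are none. Define $L^j$ and $H^j$ in the same way for $r(S)$, and put $u_m^j=\min(h_m^j,c_m^j)$. All these quantities are nondecreasing in $j$.

We seek a nondecreasing sequence with $l_m^j\le r_m^j\le u_m^j$ and $L^j\le r^j(S)\le H^j$. We claim that one exists if and only if, for all $i$,

$$l_m^i\le u_m^i\ \ (m\in S),\qquad L^i\le\sum_{m\in S}u_m^i,\qquad\sum_{m\in S}l_m^i\le H^i, \tag{9}$$
$$L^i+\sum_{m\in S}\max(0,\,l_m^j-u_m^i)\le H^j\qquad(j\ge i). \tag{10}$$

Condition (9) is clearly necessary. So is (10), because $r_m$ grows by at least $\max(0,l_m^j-u_m^i)$ between stages $i$ and $j$.

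For sufficiency, consider *items* $(m,v)$ with $m\in S$ and $v\ge1$. An item is *available* at stage $j$ if $v\le u_m^j$, and *due* at stage $j$ if $v\le l_m^j$. Its deadline is the first stage at which it is due, or $\infty$ if there is none.

At stage $j$, first take all due items not yet taken. Then, while fewer than $L^j$ items have been taken in total, take a further available item with the earliest deadline. By (9), due items are available and the loop never runs out of items. Let $r_m^j$ be the number of items of type $m$ taken by the end of stage $j$. This sequence is nondecreasing and satisfies all the bounds, except possibly $r^j(S)\le H^j$.

If every item taken by stage $j$ is due at $j$, then $r^j(S)=\sum_ml_m^j\le H^j$. Otherwise, let $i\le j$ be the last stage at which an item not due at $j$ was taken. That item was taken in the loop, so $r^i(S)=L^i$. By the earliest-deadline rule, all items available at $i$ and due at $j$ were taken before it. Hence the items taken in stages $i+1,\dots,j$ are due at $j$ and not available at $i$. There are at most $\sum_m\max(0,l_m^j-u_m^i)$ of them, and (10) gives $r^j(S)\le H^j$. This proves the claim.

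For fixed $i$, conditions (9) and (10) mention only the vector $c^i$. Each bounds a sum of maxima of linear terms by a sum of minima of linear terms. It is therefore equivalent to the conjunction of the inequalities obtained by choosing one term from each maximum and minimum. Those with $\infty$ on the larger side are dropped, and each of the others can be written as $c^i(S')\ge\theta$ with $S'\subseteq S$. ∎

### Proof of Theorem 9

*Part 1.* Take a finite run of $\mathcal A$. Give each process the plan formed by the path that it executes and by disjuncts that are true at its firings. Let $r^j$ be its counters, and $c^j$ the value of $s+f\mathbf 1$, just before its $j$th firing. Both sequences are nondecreasing, and $r^j\le c^j$. By Lemma 8, $c^j\models\psi_j$. So the same firings form a run of $\hat{\mathcal A}$.

Conversely, take a finite run of $\hat{\mathcal A}$ and a process that fires at least once. Define $c^j$ at its firings as above. If the process does not finish its chain, extend the sequence by a sufficiently large vector. This vector satisfies the remaining $\psi_j$, because all conditions on the parameters alone are in $\psi_1$. Lemma 8 now supplies counters $r^j$.

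Let each process raise its counters to $r^j$ just before its $j$th firing. These receptions are legal and do not affect other processes. We obtain a run of $\mathcal A$ with the same trace.

*Part 2.* Given a quiescent run of $\mathcal A$, let $e$ be the final value of $s$. The final counters of each process satisfy the last condition of some extension of its plan. Apply the argument above, and fire all silent rules at the end.

Conversely, the argument above turns a complete run into a run of $\mathcal A$, where a silent rule becomes a reception only. At the end, each process has $r\ge e=s$ and no enabled rule, so the run is quiescent. ∎

### Proof of Corollary 10

Let $R$ be the number of rules of $\hat{\mathcal A}$. A guard that is true stays true. So every finite run splits into $R+1$ possibly empty segments, such that the guard of every rule fired in a segment is true at the start of that segment.

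Let $y_P$ be the number of processes on the chain of plan $P$. Let $x_\tau^h$ be the number of firings of rule $\tau$ in the first $h$ segments. The value $s^h$ of $s$ after these segments is linear in $x^h$. These natural numbers satisfy the following Presburger conditions:

- $\sum_Py_P=n-f$, $x^0=0$, and $x^h\le x^{h+1}$;
- $y_P\ge x^h_{\tau_1}\ge x^h_{\tau_2}\ge\cdots$ for the rules $\tau_1,\tau_2,\dots$ of the chain of $P$;
- if $x_\tau^{h+1}>x_\tau^h$, then $s^h$ satisfies the guard of $\tau$.

Conversely, any solution is realized by firing the rules of each segment in chain order. The outcome is a linear function of the parameters, $y$ and $x^{R+1}$. For $\hat{\mathcal A}_{\rm fair}$, add the linear conditions that express completeness, and quantify $e$ existentially. Theorem 9 and the decidability of Presburger arithmetic finish the proof. ∎

## Appendix C. Undecidability for Languages That Are Not Separated

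### Proof of Lemma 13

In each case we choose distinct values $a,b$ and, with one exception, a third value $c$. Every guard includes $r_v=0$ for all other values $v$, so the forms of $\mathcal G$ reduce to their restrictions to the chosen values. We write vectors in the order $(a,b,c)$.

The guard $\varphi_1$ always says that $r_c=0$ and $r_a+r_b\ge n$. In each case, one of the named forms expresses the latter condition when $r_c=0$. Thus $r_b^1\ge n-r_a^1$. For Part 2 we always take $r^1=(k,n-k,0)$. In Cases 1–3, $\varphi_3$ adds no further condition and we take $r^3=r^2$. Since $\mathcal G$ is not separated, one of four cases applies.

*Case 1: some comparison $r(S)-r(T)$ has $|S|\ge2$.* Take $a,b\in S$ and $z=c\in T$. Let $\varphi_2$ be
$$r_a\ge n\ \wedge\ r_c-r_a-r_b\ge t+2-n.$$
Then $r_c^2\ge t+2+r_b^2\ge t+2+n-r_a^1$. For Part 2, take $r^2=(n,n-k,k')$.

*Case 2: a comparison $r_z-r_b$ shares the counter $r_b$ with a sum $r(S)$.* If $z\in S$, take $a=z$ and omit $c$. Otherwise take $c=z$ and any $a\in S\setminus\{b\}$. Let $\varphi_2$ be
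$$r_z-r_b\ge t+2.$$
Again $r_z^2\ge t+2+n-r_a^1$. For Part 2, obtain $r^2$ from $r^1$ by raising entry $z$ to $k'$.

*Case 3: two sums $r(S)$ and $r(T)$ overlap, and neither set contains the other.* Take $a\in S\cap T$, $b\in S\setminus T$ and $z=c\in T\setminus S$. Let $\varphi_2$ be
$$r_a+r_b\le n\ \wedge\ r_a+r_c\ge n+t+2.$$
The first conjunct forces $r_a^2=r_a^1$, and the second then gives Part 1. For Part 2, take $r^2=(k,n-k,k')$.

*Case 4: two sums satisfy $S\subsetneq T$.* Take $a,c\in S$, $b\in T\setminus S$ and $z=a$. Let $\varphi_2$ be $r_a+r_c\ge n$, and let $\varphi_3$ be
$$r_a\ge n\ \wedge\ r_a+r_b+r_c\le2n-t-2.$$
Then $(n-r_a^1)+(n-r_a^2)\le r_b^3+r_c^3\le n-t-2$, which is Part 1. For Part 2, take $r^2=(k',n-k,n-k')$ and $r^3=(n,n-k,n-k')$. ∎

### Proof of Theorem 12

Safety is in $\Pi^0_1$ because instances are finite. By Lemmas 4 and 5, it suffices to turn a ranking system into a $\mathcal G$-algorithm that is safe exactly when no ranking exists.

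Add a *blank* color that occurs in no constraint. The initial status of a process is its color $\kappa$. Each constraint $g$ is a tag, and $a_g,b_g,z_g,\varphi_j^g$ denote the messages and guards of Lemma 13 with that tag. The messages $\mathit{col}_\kappa$ and the barrier messages $\mathit{bar}_1,\mathit{bar}_2,\mathit{bar}_3$ have tags of their own. A process executes the following rules in order.

| Rule | Guard | Messages sent |
|---|---|---|
| 0 | true | $\mathit{col}_\kappa$ and every $b_g$ |
| 1 | $\varphi_1^g$ for all $g$ with $X_g=\kappa$ | $\mathit{bar}_1$, and $a_g$ for all $g$ with $\kappa\in Y_g$ |
| 2 | $n$ copies of $\mathit{bar}_1$ | for each $g$, all unsent messages of tag $g$, except $z_g$ if $\kappa\in Z_g\cup Q_g$ |
| 3 | $\varphi_2^g$ for all $g$ with $X_g=\kappa$ | $\mathit{bar}_2$, and $z_g$ for all $g$ with $\kappa\in Z_g$ |
| 4 | $n$ copies of $\mathit{bar}_2$ | $z_g$ for all $g$ with $\kappa\in Q_g$ |
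| 5 | $\varphi_3^g$ for all $g$ with $X_g=\kappa$ | $\mathit{bar}_3$ |
| 6 | $n$ copies of $\mathit{bar}_3$, and $t+1$ copies of $\mathit{col}_{\kappa'}$ for each non-blank $\kappa'$ | none; the process enters *bad* |

No message is sent twice, because $Y_g,Z_g,Q_g$ are disjoint and $b\notin\{a,z\}$.

*A run to bad gives a ranking.* A process can have $n$ copies of a message only after all correct processes have sent it. So all correct processes fire Rules 0–5, every firing of Rule 1 precedes every firing of Rule 2, and every firing of Rule 3 precedes every firing of Rule 4.

Let $\Omega$ be the set of non-blank correct processes. By Rule 6, it contains every color of the ranking system. Let $<_1$ be the order of Rule 1, and let $<_2$ be the reverse order of Rule 3.

Consider a process $x$ of color $X_g$. When it fires Rule 1, exactly $Y_g^1(x)$ correct processes have sent $a_g$. When it fires Rule 3, at most $n-f-Z_g^2(x)-|Q_g|$ have sent $z_g$. Lemma 13, applied to its counters at Rules 1, 3 and 5, gives
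$$n+t+2\ \le\ \big(Y_g^1(x)+f\big)+\big(n-Z_g^2(x)-|Q_g|\big).$$
Since $f\le t$, this implies (2).

*A ranking gives a run to bad.* Choose an admissible instance with $f=t$ and $n-t\ge2|\Omega|$, and make the correct processes outside $\Omega$ blank. Let all processes fire each rule before any process fires the next. The members of $\Omega$ fire Rule 1 in the order $<_1$ and Rule 3 in the reverse of $<_2$.

For a process $x$ of color $X_g$, put $\alpha=Y_g^1(x)$, $k=t+\alpha$ and $k'=n+2-\alpha$. Since $2\le\alpha\le|\Omega|$, we have $0\le k\le k'\le n$. Let $x$ use the counters from Part 2 of Lemma 13 for the tag $g$. They respect the bound $s+f\mathbf 1$:

- At Rule 1, the bound is $\alpha+t=k$ for $a_g$, and $n$ for $b_g$.
- At Rule 3, the bound for $z_g$ is $n-Z_g^2(x)-|Q_g|$, which is at least $k'$ by (2). For all other messages of tag $g$ it is $n$.
- At Rule 5, the bound is $n$ for all messages of tag $g$.

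The barrier and color guards are met by receiving all correct copies and $t$ faulty ones. So a process reaches *bad*. ∎
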